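\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\HH{\mathbb{H}}

\begin{document}

\title{The Minimal Number of Subspaces for Norm Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the least number of $k$-dimensional subspaces that do norm retrieval in $\RR^N$ and in $\CC^N$, for every $k$ and $N$. For $k\le N/2$ it is
$\lceil N^2/(k(N-k)+\gcd(N,k)^2)\rceil$.
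For $k>N/2$ it is the smaller of this number and an explicit function of the codimension, which never exceeds six in the real case and seven in the complex case. In particular, six subspaces of any given finite codimension can do norm retrieval in real $\ell_2$, and five can if and only if the codimension is at most four.
\end{abstract}
\maketitle

\section{Introduction}

In optics and crystallography, a detector records the intensity of a signal and loses its phase. Balan, Casazza and Edidin~\cite{BCE} formulated the recovery of the signal from such data as a problem about frames, called \textit{phase retrieval}. When each detector collects the energy in a whole subspace, one is led to phase retrieval by projections~\cite{CCPW,Ed}. A central problem there is to find how many subspaces are needed, and how this depends on their dimensions~\cite[Problem 2.12]{Hyp}.

\textit{Norm retrieval} asks only for the total energy of the signal. It was introduced in~\cite{BCCJW}, and it is exactly the property needed to pass phase retrieval from subspaces to their orthogonal complements. Casazza, Ghoreishi, Jose and Tremain~\cite{CGJT} studied which numbers and dimensions of subspaces allow it. They showed that in $\RR^N$ the dimensions must add up to at least $N$, and that any dimensions adding up to a multiple of $N$ can occur. They also found that three hyperplanes can do norm retrieval in $\RR^N$, however large $N$ is. Tran and Huynh~\cite{TH} recently gave a complete proof of this fact, and showed that two proper subspaces of $\RR^N$ do norm retrieval only when they are orthogonal complements.

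These results use two different mechanisms. The first is linear: the identity is a linear combination of the projections. This is so for tight fusion frames, whose existence is well understood~\cite{BLR,CFMWZ,FMW}. The three hyperplanes, on the other hand, give the squared norm as a nonlinear function of the intensities. A lower bound for norm retrieval has to take all such functions into account.

In this paper we determine the least number $m_\FF(N,k)$ of $k$-dimensional subspaces of $\FF^N$ that do norm retrieval, for $\FF=\RR$ or $\CC$ and all $0<k<N$. Put
\[
t(N,k)=\left\lceil \frac{N^2}{k(N-k)+\gcd(N,k)^2}\right\rceil ,
\]
and define $h_\FF(c)$ by the table
\[
\begin{array}{c|ccccc}
c&1&2&3&4&\ge5\\ \hline
h_\RR(c)&3&4&5&5&6\\
h_\CC(c)&4&5&6&7&7
\end{array}
\]
Our main result, Theorem~\ref{T:main}, is that
\begin{equation}\label{E:main}
m_\FF(N,k)=
\begin{cases}
t(N,k), & k\le N/2,\\
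\min\{t(N,k),\,h_\FF(N-k)\}, & k>N/2.
\end{cases}
\end{equation}
The number $t(N,k)$ is the least size of a tight fusion frame of $k$-dimensional subspaces. So up to half the dimension, nonlinear recovery never saves a single subspace. Beyond that point it can save almost all of them. For instance, linear recovery needs $200$ subspaces of dimension $995$ in $\RR^{1000}$, while the true minimum is $6$. The minimum is always attained with a Lipschitz formula for the squared norm, and it does not decrease if the signal is known to lie in a small open set.

The paper is arranged as follows. Section~\ref{s:prelim} contains the definitions and the known results we use. Section~\ref{s:few} constructs small families of a given codimension. Section~\ref{s:linear} decides when the identity can be a linear combination of $M$ projections of rank $k$. In Section~\ref{s:class} we prove the lower bound for nonlinear recovery, obtain~\eqref{E:main}, and give some consequences.

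\section{Preliminaries}\label{s:prelim}

Throughout, $\HH$ is a Hilbert space over $\FF$, and $\HH^N=\FF^N$. We put $\beta=1$ if $\FF=\RR$ and $\beta=2$ if $\FF=\CC$. Projections are orthogonal, $P_E$ is the projection onto $E$, and $\phi\phi^*$ is the operator $x\mapsto\ip{x,\phi}\phi$. Linear combinations of self-adjoint operators always have real coefficients. We write $[M]=\{1,\dots,M\}$.

\begin{definition}
Let $\{W_i\}_{i=1}^M$ be closed subspaces of $\HH$ with projections $\{P_i\}_{i=1}^M$. The family does \textbf{norm retrieval} if $\norm{P_ix}=\norm{P_iy}$ for all $i\in[M]$ implies $\norm x=\norm y$. It does \textbf{phase retrieval} if the same equalities imply $x=\theta y$ with $|\theta|=1$. It is a \textbf{tight fusion frame} if $\sum_iP_i$ is a positive multiple of $I$.
\end{definition}

If $\sum_i a_iP_i=I$, then $\norm x^2=\sum_ia_i\norm{P_ix}^2$, and so the family does norm retrieval~\cite{BCCJW}.

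We will use the following facts from linear algebra.
\begin{itemize}
\item A \textbf{plane} is a subspace of dimension two over $\FF$. The self-adjoint operators with range in a plane $E$ form a real vector space $\mathcal S(E)$ of dimension $\beta+2$.
\item For a self-adjoint operator $B$ on $\HH^N$, let $n_+(B)$ be its number of positive eigenvalues. If $\ip{Bz,z}>0$ for all nonzero $z$ in a subspace $U$, then $n_+(B)\ge\dim U$. If $\ip{Bz,z}=0$ for all $z$ in a subspace $Z$, then $n_+(B)\le N-\dim Z$.
\item (Principal angles, see~\cite{Ha}.) Given two projections of equal rank, $\HH^N$ is the orthogonal sum of the intersection of their ranges, the intersection of their kernels, and invariant planes on which both projections have rank one. In particular, the spectrum of their difference is symmetric about $0$, counting multiplicities.
\end{itemize}

The next observation lets us shorten linear combinations.

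\begin{lemma}\label{L:zeros}
An affine subspace of $\RR^M$ of dimension $n$ contains a point with at least $n$ zero coordinates. Any one coordinate which is not constant on the subspace can be required to be among them.
\end{lemma}

\begin{proof}
The coordinate functionals span the dual of the direction space. Choose a basis among them, containing the given one. These $n$ coordinates map the affine subspace onto $\RR^n$.
\end{proof}

Two classical theorems are needed in Section~\ref{s:linear}.

\begin{theorem}[\cite{Kl}; see also \cite{Fu}]\label{T:horn}
Write the eigenvalues of a Hermitian matrix $B$ as a nonincreasing vector $\lambda(B)$. As $B_1,\dots,B_M$ range over the Hermitian $N\times N$ matrices, the tuples
\[
\big(\lambda(B_1),\dots,\lambda(B_M),\lambda(B_1+\dots+B_M)\big)
\]
form a convex cone.
\end{theorem}

\begin{theorem}[\cite{Ro}]\label{T:rosenlicht}
If a complex algebraic group $G$ acts on an irreducible variety $X$ and $\dim G<\dim X$, then there is a nonconstant $G$-invariant rational function on $X$.
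\end{theorem}

\section{Norm Retrieval by Few Subspaces}\label{s:few}

In this section we show that $h_\FF(c)$ subspaces of codimension $c$ can do norm retrieval. We describe them by the projections $Q_i=I-P_i$ onto their orthogonal complements.

Let $E$ be a plane with orthonormal basis $\phi_1,\phi_2$. Put $\phi_3=(\phi_1+\phi_2)/\sqrt2$, and in the complex case also $\phi_4=(\phi_1+i\phi_2)/\sqrt2$. Then $\{\phi_j\phi_j^*\}_{j=1}^{\beta+2}$ is a basis of $\mathcal S(E)$. The following lemma extends the three hyperplanes of~\cite{CGJT}. The real case of~\eqref{E:plane} is the identity used in~\cite{TH}.

\begin{lemma}\label{L:plane}
Let $\{Q_i\}_{i=1}^M$ be projections of rank $c$ on $\HH$. Assume that
\begin{enumerate}
\item $Q_j=R+\phi_j\phi_j^*$ for $j\in[\beta+2]$, where $R$ is a projection with range orthogonal to $E$;
\item some combination $B=\sum_{i=1}^Mb_iQ_i$ lies in $\mathcal S(E)$ and has $\tr B\ne0$.
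\end{enumerate}
Then $\norm x^2$ is a Lipschitz function of the numbers $y_i=\norm{(I-Q_i)x}^2$. In particular, $\{I-Q_i\}_{i=1}^M$ does norm retrieval.
\end{lemma}

\begin{proof}
Let $z_j=\ip{x,\phi_j}$ and $s_j=|z_j|^2$. The identity
$(|z_1|^2+|z_2|^2)^2=(|z_1|^2-|z_2|^2)^2+4|z_1\overline{z_2}|^2$ gives
\begin{equation}\label{E:plane}
s_1+s_2=\Big((s_1-s_2)^2+\sum_{j=3}^{\beta+2}(2s_j-s_1-s_2)^2\Big)^{1/2}.
\end{equation}
The right side depends only on the differences $s_j-s_l$, and by (1) these equal $y_l-y_j$. So we know $s_1+s_2$, hence every $s_j$, and hence $\ip{Bx,x}$. Finally,
\[
\Big(\sum_ib_i\Big)\norm x^2=\sum_ib_iy_i+\ip{Bx,x},
\]
and $\sum_ib_i=(\tr B)/c\neq0$. All steps are linear except~\eqref{E:plane}, which is a Euclidean norm.
\end{proof}

It remains to produce the operator $B$ with few additional projections. For large $c$ we use a telescoping of diagonal matrices, a device familiar from work on sums of idempotents such as~\cite{PT}.

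\begin{theorem}\label{T:few}
Let $c\ge1$ and $2c\le\dim\HH\le\infty$. There are $h_\FF(c)$ closed subspaces of codimension $c$ in $\HH$ which do norm retrieval, and for which $\norm x^2$ is a Lipschitz function of the numbers $\norm{P_ix}^2$.
\end{theorem}

\begin{proof}
We start with the $\beta+2$ projections in Lemma~\ref{L:plane}(1) and add others.

\textit{Case 1: $c=1$.} Add nothing, and take $B=Q_1$.

\textit{Case 2: $c=2$.} Add $P_E$, and take $B=P_E$.

\textit{Case 3: $c=3$.} Write $R=R'+R''$ with $R',R''$ projections of rank one. Add $P_E+R'$ and $P_E+R''$, and take
\[
B=(P_E+R')+(P_E+R'')-Q_1=2P_E-\phi_1\phi_1^*.
\]

\textit{Case 4: $c=4$ and $\FF=\RR$.} Case 2 gives five projections $Q_i$ of complex rank $2$ on $\CC^4$, with ranges in $\CC^3$. Identify $\CC^3$ with $\RR^6$, write $\HH=\RR^6\oplus\HH'$, and regard the $Q_i$ as projections of real rank $4$ on $\HH$. The vectors $(x',x'')\in\HH$ and $(x',\norm{x''})\in\CC^4$ have the same norm and the same numbers $y_i$. So the complex formula recovers the norm in $\HH$.

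\textit{Case 5: all other cases.} Here $h_\FF(c)=\beta+5$, and we may add three projections. For $0\le\theta\le1$, the matrix $\operatorname{diag}(\theta,1-\theta)$ is the average of the projections onto the lines through $(\sqrt\theta,\pm\sqrt{1-\theta})$. We work in the span of orthonormal vectors $e_1,\dots,e_{2c}$. Pairing diagonal entries with sum $2c+1$ in the first line below, and with sum $2c-1$ in the second, we get projections $G_1,\dots,G_4$ of rank $c$ with
\begin{align*}
\operatorname{diag}(1,2,\dots,2c-1,2c)&=\tfrac{2c+1}{2}\,(G_1+G_2),\\
\operatorname{diag}(1,2,\dots,2c-1,0)&=\tfrac{2c-1}{2}\,(G_3+G_4).
\end{align*}
The difference of these operators is $B=2c\,e_{2c}e_{2c}^*$. Let $E=\spn\{e_1,e_{2c}\}$. Since $1$ is paired with $2c$ in the first line, $G_1=R+\phi_1\phi_1^*$ for a unit vector $\phi_1\in E$ and a projection $R$ with range orthogonal to $E$. So we take $Q_1=G_1$ and add $G_2,G_3,G_4$.
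\end{proof}

It follows that a bounded number of extra subspaces, of the same dimension, is enough to pass phase retrieval to orthogonal complements.

\begin{corollary}
Let $\{V_i\}$ be subspaces of $\HH^N$ of dimension $c\le N/2$ which do phase retrieval. After adding at most $h_\FF(c)-1$ subspaces of dimension $c$, both the family and its orthogonal complements do phase retrieval.
\end{corollary}

\begin{proof}
Apply a unitary operator to the family in Theorem~\ref{T:few} so that $Q_1$ has range $V_1$, and add the ranges of the other $Q_i$. The complements of the enlarged family determine $\norm x$. They therefore determine each $\norm{P_{V_i}x}$, and so they determine $x$ up to phase.
\end{proof}

\section{Tight Fusion Frames and Norm Retrieval}\label{s:linear}

In this section we decide when the identity can lie in the span of $M$ projections of rank $k$. We begin with a sufficient condition which allows unequal ranks. The proof is the variational argument of Kempf and Ness~\cite{KN}.

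\begin{proposition}\label{P:count}
Let $0<k_i<N$ and $\sum_{i=1}^Mk_i(N-k_i)\ge N^2$. Then there are projections $P_i$ of rank $k_i$ on $\RR^N$ and numbers $a_i\ge0$ with $\sum_ia_iP_i=I$. If the $k_i$ are equal, the $a_i$ can be taken equal.
\end{proposition}

\begin{proof}
The group $G=SL_N(\CC)\times\prod_iGL_{k_i}(\CC)$ acts on tuples $X=(X_i)$ of $N\times k_i$ matrices by left and right multiplication, and
\[
\dim G=N^2-1+\sum_ik_i^2<\sum_iNk_i.
\]
By Theorem~\ref{T:rosenlicht} there is a nonconstant invariant $p/q$, with $p,q$ coprime polynomials. We may assume $p$ is not constant. By unique factorization, $G$ multiplies $p$ by a character. That is, there are integers $n_i$ with
\[
p(\gamma X_1\eta_1,\dots,\gamma X_M\eta_M)=p(X)\prod_i(\det\eta_i)^{n_i}
\]
for all $(\gamma,\eta_1,\dots,\eta_M)\in G$. Since $p$ has degree $k_in_i$ in $X_i$, the $n_i$ are nonnegative and not all zero. If the $k_i$ are equal, we make the $n_i$ equal by replacing $p$ with the product of the $M!$ polynomials obtained by permuting its arguments.

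Let $Y$ maximize $|p|$ on the compact set of real tuples with $Y_i^TY_i=I$. By polar decomposition, all real tuples of full rank satisfy
\[
|p(X)|\le|p(Y)|\prod_i\det(X_i^TX_i)^{n_i/2}.
\]
In particular $p(Y)\ne0$. Let $S$ be real symmetric with trace zero, and take $X_i=e^{sS}Y_i$. Then
\[
1\le\prod_i\det(Y_i^Te^{2sS}Y_i)^{n_i/2}\quad\text{for all }s\in\RR,
\]
with equality at $s=0$. Differentiating gives $\sum_in_i\tr(SP_i)=0$, where $P_i=Y_iY_i^T$. Hence $\sum_in_iP_i$ is a multiple of $I$, and its trace is positive.
\end{proof}

Now fix $M$. We need the spatial and Naimark complements of~\cite{CFMWZ}, in a form that allows weights of either sign. This form is a case of the reflection functors of~\cite{CH}.

\begin{definition}
Let $0<k\le N$. A \textbf{resolution of type $(N,k)$} consists of idempotents $\{F_i\}_{i=1}^M$ of rank $k$ on $\FF^N$, not necessarily self-adjoint, and real weights $a_i$ with $\sum_ia_iF_i=I$.
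\end{definition}

Taking traces shows that $\sum_ia_i=N/k$.

\begin{lemma}\label{L:moves}
Suppose there is a resolution of type $(N,k)$ with weights $a_i$.
\begin{enumerate}
\item If $k<N$, there is one of type $(N,N-k)$ with weights $ka_i/(N-k)$.
\item If no $a_i$ is $0$ or $1$, there is one of type $(Mk-N,k)$ with weights $1-a_i$.
\end{enumerate}
If the given idempotents are projections, so are the new ones in (1). The same holds in (2) if $0<a_i<1$ for all $i$.
\end{lemma}

\begin{proof}
For (1), note that $\sum_ia_i(I-F_i)=(N/k-1)I$.

For (2), write $a_iF_i=u_iv_i$, where $u_i$ is $N\times k$, $v_i$ is $k\times N$, and $v_iu_i=a_iI_k$. Let $u$ be the block row of the $u_i$ and $v$ the block column of the $v_i$. Then $uv=I_N$. So $I-vu$ is an idempotent of rank $Mk-N$ on $\FF^{Mk}$, with diagonal blocks $(1-a_i)I_k$. Factor it as $v'u'$ with $u'v'=I_{Mk-N}$. The blocks of $u'$ and $v'$ satisfy $v_i'u_i'=(1-a_i)I_k$. Thus $F_i'=u_i'v_i'/(1-a_i)$ are idempotents of rank $k$, and $\sum_i(1-a_i)F_i'=I$. For projections with $0<a_i<1$, we can take $v=u^*$ and $v'=(u')^*$.
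\end{proof}

As observed in~\cite{FMW}, both operations preserve the number
\[
D=N^2-Mk(N-k).
\]
They also preserve $g=\gcd(N,k)$. The inequality $M\ge t(N,k)$ says exactly that $D\le Mg^2$. We record two simple facts:
\begin{gather}
\text{if }2k\le N\le (M-2)k,\text{ then }D\le0;\label{E:many}\\
\text{if }D>0,\text{ then }N-k<k\text{ or }Mk-N<N.\label{E:descent}
\end{gather}
The first holds because $Mk(N-k)\ge(N+2k)(N-k)\ge N^2$. For the second, $N-k\ge N/2$ and $Mk\ge2N$ together give $Mk(N-k)\ge N^2$.

The equivalence of (1) and (3) below is a closed form of the existence test for tight fusion frames in~\cite{CFMWZ,FMW}; see~\cite{KRS} for the same descent without prescribed ranks. The point for norm retrieval is that arbitrary real coefficients, as in (2), gain nothing.

\begin{theorem}\label{T:linear}
Let $0<k<N$. The following are equivalent:
\begin{enumerate}
\item $\RR^N$ has a tight fusion frame of $M$ subspaces of dimension $k$.
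\item The identity on $\CC^N$ is a real linear combination of $M$ projections of rank $k$.
\item $M\ge t(N,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: Complexify.

\medskip
$(2)\Rightarrow(3)$: Let $\sum_ia_iP_i=I$. By Lemma~\ref{L:moves}(1) we may assume $2k\le N$, and by~\eqref{E:many} we may assume $N>(M-2)k$. The ranges of the $P_i$ with $a_i>0$ span $\CC^N$, so at least $M-1$ of the weights are positive.

We claim that there is a resolution of type $(N,k)$ whose weights are all equal or all irrational. Fix a closed orthant of $\RR^M$. Let $\mathcal C$ be the set of pairs $(b,\mu)$, with $b$ in this orthant, such that $\sum_ib_iP_i'=\mu I$ for some projections $P_i'$ of rank $k$. On the orthant, $\lambda(b_iP_i')$ is a linear function of $b_i$. So $\mathcal C$ is a convex cone by Theorem~\ref{T:horn}.

If all $a_i\ge0$, use the positive orthant and average the permutations of $(a,1)$. This gives equal weights. Otherwise, say $a_1,\dots,a_{M-1}>0>a_M$. The corresponding cone contains $(a,1)$. Taking all the projections equal, we see that it also contains $((1,\dots,1,1-M),0)$. Hence
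\[
a_1+s,\ \dots,\ a_{M-1}+s,\ a_M-(M-1)s
\]
are the weights of a resolution for every $s>0$. They are all irrational except for countably many $s$. This proves the claim.

We now show, by induction on $N+k$, that $D\le Mg^2$ for every resolution whose weights are all equal or all irrational. This is clear if $D\le0$. If $N=k$ then $D=g^2$, and if $N=Mk$ then $D=Mg^2$. In the remaining cases $k<N$ and no weight is $0$ or $1$, so both operations of Lemma~\ref{L:moves} apply. They preserve $D$, $g$ and the condition on the weights. By~\eqref{E:descent}, one of them decreases $N+k$.

\medskip
$(3)\Rightarrow(1)$: We use induction on $N+k$ over all pairs $0<k\le N$ with $D\le Mg^2$. If $N=k$, take $P_i=I$. If $N=Mk$, take an orthogonal decomposition. If $D\le0$, use Proposition~\ref{P:count}. Since $g\le k$, the inequality $D\le Mg^2$ implies $N\le Mk$. So we are left with $k<N<Mk$ and $D>0$.

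If $N-k<k$, apply Lemma~\ref{L:moves}(1) to a tight fusion frame of type $(N,N-k)$. Otherwise $N'=Mk-N$ satisfies $0<N'<N$ by~\eqref{E:descent}. We have $N'\ge k$. Indeed, if $N'<k$, then $k$ and $k-N'$ are positive multiples of $g$, and
\[
D=(N')^2+Mk(k-N')>Mg^2.
\]
So there is a tight fusion frame of type $(N',k)$. Its weights equal $N'/(Mk)\in(0,1)$, and Lemma~\ref{L:moves}(2) gives one of type $(N,k)$.
\end{proof}

\section{Classification of Norm Retrieval by Number and Dimension}\label{s:class}

In this section we show that the families above are the smallest possible. The proof needs only a weak form of norm retrieval.

\begin{definition}
Projections $\{P_i\}_{i=1}^M$ on $\HH^N$ do \textbf{local norm retrieval} if there is a nonempty open set $\Omega$ such that $x,y\in\Omega$ and $\norm{P_ix}=\norm{P_iy}$ for all $i$ imply $\norm x=\norm y$.
\end{definition}

Norm retrieval in $\RR^N$ is equivalent to having $x\in\spn\{P_ix\}$ for every $x$~\cite{CC}. The next lemma is a local version of one direction.

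\begin{lemma}\label{L:local}
Suppose $\{P_i\}$ does local norm retrieval. After discarding some projections, there is a nonempty open set $\Omega$ such that, for each $x\in\Omega$, the vectors $P_ix$ are linearly independent over $\RR$ and $x$ is in their real span.
\end{lemma}

\begin{proof}
The map $x\mapsto(\norm{P_ix}^2)_i$ has derivative $y\mapsto(2\operatorname{Re}\ip{P_ix,y})_i$. Pass to the open subset of $\Omega$ where its rank is largest. There, by the constant rank theorem, its level sets are manifolds whose tangent spaces are the kernels of the derivative. The norm is constant on each level set. So $\operatorname{Re}\ip{P_ix,y}=0$ for all $i$ implies $\operatorname{Re}\ip{x,y}=0$, which means that $x\in\spn_\RR\{P_ix\}$. Select a basis of this span from the $P_ix$ at one point. Since the rank is constant, the same indices give a basis at nearby points.
\end{proof}

Let $\{P_i\}_{i=1}^M$ and $\Omega$ satisfy the conclusion of Lemma~\ref{L:local}, and assume that $I\notin\spn\{P_i\}$. Then $I,P_1,\dots,P_M$ are linearly independent. There are unique real functions $a_i$ on $\Omega$ with $x=\sum_ia_i(x)P_ix$, and they are smooth by Cramer's rule. Define
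\begin{equation}\label{E:A}
A(x)=I-\sum_{i=1}^Ma_i(x)P_i,\qquad\text{so that}\qquad A(x)x=0.
\end{equation}
Shrink $\Omega$ to the open set where the rank of $A(x)$ is largest, and call this rank $\rho$. Since $A(x)\neq0$, we have $\rho\ge1$. Finally, put
\[
L=\spn\{A(x):x\in\Omega\},\qquad d=\dim_\RR L.
\]

The next lemma is the key to the lower bound. It shows that nonlinear recovery forces a whole space of combinations of $I,P_1,\dots,P_M$ to have few positive eigenvalues. That local linear dependence produces an operator of small rank is a classical principle; see~\cite{BS}.

\begin{lemma}\label{L:key}
In this setting, $d\ge\beta\rho+2$. Moreover, for each $x\in\Omega$:
\begin{enumerate}
\item There is a subspace $T_x\subset L$ of dimension $\beta\rho+1$, containing $A(x)$, such that $\ip{Bz,z}=0$ for all $B\in T_x$ and $z\in\ker A(x)$.
\item For $\beta\rho+1\le j\le d$, there is a subspace $L_j\subset L$ of dimension $j$, containing $A(x)$, such that
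\[
n_+(B)\le\rho(j-\beta\rho)\quad\text{for all }B\in L_j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L'=L\cap\spn\{P_i\}$, which has dimension $d-1$. The directional derivatives $\partial_yA(x)$, for $y\in\HH^N$, form a subspace $T_x'$ of $L'$. Differentiating $A(x)x=0$ gives
\[
\big(\partial_yA(x)\big)x=-A(x)y.
\]
The map $B\mapsto Bx$ is injective on $\spn\{P_i\}$, because the $P_ix$ are independent. So it maps $T_x'$ isomorphically onto the range of $A(x)$, and $\dim_\RR T_x'=\beta\rho$.

Since the rank of $A$ is constant, the projection $\Pi(x)$ onto $\ker A(x)$ is smooth in $x$. Differentiate $A\Pi=0$ and apply the result to $z\in\ker A(x)$. This gives
\[
\big(\partial_yA(x)\big)z=-A(x)\big(\partial_y\Pi(x)\big)z,
\]
and the right side is orthogonal to $z$. As $A(x)\notin L'$, the space $T_x=T_x'+\RR A(x)$ satisfies (1).

Suppose that $d=\beta\rho+1$. Then $T_x'=L'$ for every $x\in\Omega$. Since $x\in\ker A(x)$, every $B\in L'$ satisfies $\ip{Bx,x}=0$ on the open set $\Omega$, and so $B=0$. This contradicts $\dim L'=\beta\rho\geq 1$. Hence $d\ge\beta\rho+2$.

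For (2), enlarge $T_x$ to a space $L_j$ of dimension $j$ by adjoining $j-\beta\rho-1$ operators $A(x_l)$ with $x_l\in\Omega$. Let $Z=\ker A(x)\cap\bigcap_l\ker A(x_l)$. Its codimension is at most $\rho(j-\beta\rho)$, and $\ip{Bz,z}=0$ for all $B\in L_j$ and $z\in Z$.
\end{proof}

One borderline case will require a rigidity property of three projections.

\begin{lemma}\label{L:three}
Let $Q_1,Q_2,Q_3$ be projections of rank $c\ge4$ on $\HH^N$. Suppose $b_1+b_2+b_3=1$ and $B=b_1Q_1+b_2Q_2+b_3Q_3$ has rank at most two. Then all $b_i$ are nonzero, and $B$ is twice a projection of rank two.
\end{lemma}

\begin{proof}
Let $V_i$ be the range of $Q_i$, and assume $b_1\ge b_2\ge b_3$. If $b_2\le0$ or $b_3\ge0$, then $\ip{Bz,z}>0$ for all nonzero $z\in V_1$, which is impossible. So $b_1,b_2>0$ and $b_3=-b<0$, with $b_1+b_2=1+b$.

Write $\dim(V_1\cap V_2)=c-j$, so that $\dim(V_1+V_2)=c+j$. The form $\ip{Bz,z}$ is positive definite on $K=V_1\cap V_2$. It is also positive definite on $(V_1+V_2)\cap V_3^\perp$, which has dimension at least $j$. Thus $c-j\le2$ and $j\le2$. It follows that $c=4$, $j=2$ and $n_+(B)=2$. So $B$ is positive semidefinite of rank two.

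Consider
\[
C=b_1Q_1+b_2Q_2=bQ_3+B.
\]
Its range $U=V_1+V_2$ has dimension six, and contains $V_3$ and the range of $B$. Let $\lambda_1\ge\dots\ge\lambda_6$ be the eigenvalues of $C$ on $U$. Since $C\le(1+b)I$, with equality on $K$, we have $\lambda_1=\lambda_2=1+b$. Since $C\ge bQ_3$, we have $\lambda_4\ge b$. Since $\ip{Cz,z}\le b\norm z^2$ on $\ker B$, we have $\lambda_3\le b$. So $\lambda_3=\lambda_4=b$. By principal angles, $U\ominus K$ is the sum of two invariant planes, and $C$ has trace $1+b$ on each. Hence $\lambda_3,\dots,\lambda_6$ are symmetric about $(1+b)/2$, and $\lambda_5=\lambda_6=1$.

Choose a plane $K'\subset V_3\cap\ker B$. On it we have $Q_3=I$, $B=0$ and $C=bI$. On the four dimensional space $U\ominus K'$, the operator $C$ therefore has eigenvalues $1+b,1+b,1,1$, and $Q_3$ restricts to a projection $Q'$ of rank two. So on this space $C=I+bP_K$ and
\[
B=I+b(P_K-Q').
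\]
Here the spectrum of $B$ is symmetric about $1$, and $0$ occurs twice. So the other two eigenvalues equal $2$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{T:main}
Let $\FF=\RR$ or $\CC$, and let $0<k<N$. The following are equivalent:
\begin{enumerate}
\item There are $M$ projections $P_i$ of rank $k$ on $\FF^N$ for which $\norm x^2$ is a Lipschitz function of the numbers $\norm{P_ix}^2$.
\item There are $M$ projections of rank $k$ on $\FF^N$ which do norm retrieval.
\item There are $M$ projections of rank $k$ on $\FF^N$ which do local norm retrieval.
\item Either $M\ge t(N,k)$, or $k>N/2$ and $M\ge h_\FF(N-k)$.
\end{enumerate}
In particular, $m_\FF(N,k)$ is given by~\eqref{E:main}.
\end{theorem}

\begin{proof}
Theorems~\ref{T:few} and~\ref{T:linear} give $(4)\Rightarrow(1)$, and $(1)\Rightarrow(2)\Rightarrow(3)$ is clear.

\medskip
$(3)\Rightarrow(4)$: It is enough to prove (4) for a subfamily, so we assume the conclusion of Lemma~\ref{L:local}. If $I\in\spn\{P_i\}$, then $M\ge t(N,k)$ by Theorem~\ref{T:linear}. If $k=1$, then the span of the $M$ lines contains an open set, so $M\ge N=t(N,1)$. We exclude these two cases and use the notation of Lemma~\ref{L:key}.

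Let $c=N-k$, $Q_i=I-P_i$ and $\kappa=\min\{k,c\}$. Put $R_i=P_i$ if $k\le N/2$, and $R_i=Q_i$ otherwise. The $R_i$ have rank $\kappa$, the operators $I,R_1,\dots,R_M$ are independent, and their span contains $L$. All coefficients below refer to this basis.

\medskip
\textit{Case 1: for some $x\in\Omega$, the coefficient of $I$ in $A(x)$ is nonzero.} By~\eqref{E:A}, this always happens when $k\le N/2$.

Apply Lemma~\ref{L:key}(2) at this $x$ with $j=\beta\rho+2$. The elements of $L_j$ in which $I$ has coefficient $1$ form an affine space of dimension $\beta\rho+1$. So $M\ge\beta\rho+1$, and by Lemma~\ref{L:zeros} one of these elements has the form
\[
B=I+\sum_{i\in J}b_iR_i,\qquad|J|=M-\beta\rho-1.
\]
This operator is the identity on $\bigcap_{i\in J}\ker R_i$. Hence
\begin{equation}\label{E:bound}
N-(M-\beta\rho-1)\kappa\le n_+(B)\le2\rho.
\end{equation}

Suppose first that $\kappa=1$. Then $c=1$ and $N\ge3$. If $M\le\beta+1$, then $\rho=1$ and $M=\beta+1$, and~\eqref{E:bound} gives $N\le2$. So $M\ge\beta+2=h_\FF(1)$.

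Now let $\kappa\ge2$. Then~\eqref{E:bound} gives
\[
N\le(M-2)\kappa+2-(\rho-1)(\kappa-2)\le(M-2)\kappa+2.
\]
We show that this implies $M\ge t(N,\kappa)=t(N,k)$. Since $N\ge2\kappa$, we have $M\ge3$. If $M=3$, then $\kappa=2$ and $N=4$, where $t=2$. If $N\le(M-2)\kappa$, we use~\eqref{E:many}. Otherwise $M\ge4$ and $N=(M-2)\kappa+r$ with $r\in\{1,2\}$, and
\[
D=N^2-M\kappa(N-\kappa)=r^2-(M-4)\kappa(\kappa-r)\le4\le Mg^2.
\]
This completes Case 1.

\medskip
From now on, $k>N/2$ and $L\subset\spn\{Q_i\}$. By~\eqref{E:A},
\[
A(x)=\sum_ia_i(x)Q_i,\qquad\sum_ia_i(x)=1,\qquad\tr A(x)=c.
\]
We also have $\beta\rho+2\le d\le M$. We will show that $M\ge h_\FF(c)$. Since $h_\FF(c)\le\beta+5$, we may assume $M\le\beta+4$.

\medskip
\textit{Case 2: $d\ge M-1$.} Apply Lemma~\ref{L:key}(2) with $j=M-1$. The elements of $L_j$ with trace $c$ form an affine space of dimension $M-2$. By Lemma~\ref{L:zeros}, after reindexing, one of them is $B=b_1Q_1+b_2Q_2$ with $b_1+b_2=1$ and $b_1\ge b_2$. On the range of $Q_1$ we have $\ip{Bz,z}\ge\min\{b_1,1\}\norm z^2$, and $b_1\ge1/2$. Therefore
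\[
c\le n_+(B)\le\rho(M-1-\beta\rho).
\]
For $\FF=\RR$ and $M=3,4,5$, the right side is at most $1,2,4$ respectively. For $\FF=\CC$ and $M=4,5,6$, it is at most $1,2,3$ respectively. In each case $M\ge h_\FF(c)$.

\medskip
\textit{Case 3: $d\le M-2$.} Then $\beta\rho+2\le d\le\beta+2$. So $\rho=1$, $d=\beta+2$ and $M=\beta+4=h_\FF(3)$. It is enough to rule out $c\ge4$.

We first claim that the ranges of the rank one operators $A(x)$ lie in one plane. Suppose instead that $A(x_0),A(x_1),A(x_2)$ have independent ranges. Then there is a vector in $\ker A(x_0)\cap\ker A(x_2)$ but not in $\ker A(x_1)$, and there is another with the roles of $x_1$ and $x_2$ exchanged. Evaluating quadratic forms at these two vectors and using Lemma~\ref{L:key}(1), we see that $A(x_1)$ and $A(x_2)$ are independent modulo $T_{x_0}$. This gives $d\ge\beta+3$, and the claim follows. By comparing dimensions, $L=\mathcal S(E)$ for a plane $E$.

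Assume $c\ge4$. Let $\mathcal A$ be the affine space of elements of $L$ with trace $c$. It has dimension $M-3$, so it contains an element $B$ with at most three nonzero coefficients. By Lemma~\ref{L:three}, $B=2P_E$ and $B$ has exactly three nonzero coefficients, say those of $Q_1,Q_2,Q_3$.

The trace zero elements of $L$ form a space of dimension $M-3$, while those of $\spn\{Q_4,\dots,Q_M\}$ form a space of dimension $M-4$. So one of the first three coefficients, say that of $Q_1$, is not constant on $\mathcal A$. By Lemma~\ref{L:zeros}, there is $B'\in\mathcal A$ with at most three nonzero coefficients in which $Q_1$ has coefficient zero. Then $B'\ne B$. But Lemma~\ref{L:three} gives $B'=2P_E=B$, a contradiction.
\end{proof}

\begin{example}
The values of $m_\FF(20,k)$ are as follows.
\[
\begin{array}{c|cccccccccc}
k&1&2&3&4&5&6&7&8&9&10\\ \hline
\RR\text{ and }\CC&20&10&8&5&4&5&5&4&4&2
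\end{array}
\]
\[
\begin{array}{c|ccccccccc}
k&11&12&13&14&15&16&17&18&19\\ \hline
\RR&4&4&5&5&4&5&5&4&3\\
\CC&4&4&5&5&4&5&6&5&4
\end{array}
\]
For $k=17,18,19$, linear recovery would need $8$, $10$ and $20$ subspaces.
\end{example}

The theorem also settles the problem for finite codimension in infinite dimensional spaces.

\begin{corollary}
Let $c\ge1$ and $6c<\dim\HH\le\infty$. The least number of closed subspaces of codimension $c$ which do norm retrieval in $\HH$ is $h_\FF(c)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{T:few}. Conversely, take a finite family which does norm retrieval. Choose a subspace of finite dimension $N>6c$ containing all of its orthogonal complements. The projections restrict to projections of rank $N-c$ on this subspace, and they do norm retrieval there. Since $t(N,N-c)\ge N/c>6$, Theorem~\ref{T:main} shows that there are at least $h_\FF(c)$ of them.
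\end{proof}

We close with subspaces of unequal dimensions. Here we do not have a complete classification. However, for dimensions at most $N/2$, the next result leaves only a short range of values of $\sum_ik_i$ undecided. Part (1) needs no divisibility condition such as the one in~\cite{CGJT}, and part (2) contains the theorem of~\cite{TH} on two subspaces.

\begin{proposition}
Let $0<k_i<N$ for $i\in[M]$.
\begin{enumerate}
\item If all $k_i\le N/2$ and $\sum_ik_i\ge N+2\max_ik_i$, then there are subspaces of $\HH^N$ of dimensions $k_i$ which do norm retrieval.
\item If $\sum_ik_i<N+\min_ik_i$, then subspaces $W_i$ of dimensions $k_i$ do norm retrieval if and only if $\HH^N$ is their orthogonal direct sum.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) With $K=\max_ik_i$, we have $\sum_ik_i(N-k_i)\ge(N+2K)(N-K)\ge N^2$. Apply Proposition~\ref{P:count}.

(2) An orthogonal decomposition does norm retrieval. Conversely, assume norm retrieval. If $\operatorname{Re}\ip{P_ix,y}=0$ for all $i$, then $\norm{P_i(x+y)}=\norm{P_i(x-y)}$ for all $i$, and so $\operatorname{Re}\ip{x,y}=0$. Hence every $x$ can be written as $\sum_ia_iP_ix$ with real $a_i$.

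For each $i$ we have $\sum_{j\ne i}k_j<N$, so there is a nonzero $u_i$ orthogonal to all $W_j$ with $j\ne i$. By the previous paragraph, $u_i\in W_i$. Taking the inner product of $x=\sum_ja_jP_jx$ with $u_i$ gives $\ip{x,u_i}=a_i\ip{x,u_i}$. So all $a_i=1$ for a dense set of $x$. Thus $\sum_iP_i=I$, and the $W_i$ form an orthogonal decomposition.
\end{proof}

\end{document}
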